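\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks

\title{Optimal simultaneous confidence bands for low rank regression with multivariate functional responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence bands for the $p$ coefficient curves of a covariate in functional response regression with $n$ subjects and $T$ time points. The bands must contain entire curves, and may miss an expected fraction $\alpha$ of them. We construct polynomial time bands that have finite sample coverage under every error distribution and whose length adapts to the rank of the curves. We also prove matching lower bounds. Take $N=nT$, smoothness $d$, bounded rank and fixed $\alpha$. Up to logarithms and the unavoidable terms $N^{-1/2}+T^{-d}$, the optimal length is $(N\sqrt p)^{-d/(2d+1)}$ if the rank bound may be assumed. It is $\min\{N^{-d/(2d+1)},(N\sqrt p)^{-2d/(4d+3)}\}$ if coverage must hold whatever the rank. Thus, with enough curves, low rank shortens the bands polynomially even when it is not assumed. For growing ranks we find a further sharp regime, governed by fourth moments.
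\end{abstract}

\section{Introduction}
A task fMRI study records a time course in many brain regions for every subject. To report when and where a clinical covariate affects the signal, one needs a confidence band around the effect curve of each region. The standard framework is the regression model
\begin{equation}\label{population}
\bm Y(t)=\bm\beta_0(t)+\sum_{j=1}^sX_j\bm\beta_j(t)+\bm\epsilon(t)\in\R^p,\qquad t\in[0,1].
\end{equation}
For fixed $p$, Zhu, Li and Kong \cite{ZLK} obtained asymptotic simultaneous bands. Ding, Yu, Zhang and Kong \cite{DYZK} let $p$ diverge, allowed locally stationary errors, and assumed that the $p$ curves are combinations of a few dynamic factors. They bounded the error of a nuclear norm sieve estimator. They left the construction of simultaneous bands open, suggesting the bootstrap or debiasing.

In this paper, we construct such bands and determine how much low rank can shorten them. A classical obstruction suggests that it cannot shorten them at all. With $N=nT$ observations per region, a band that covers every $d$-smooth curve has length at least of order $N^{-d/(2d+1)}$, even at the zero curve \cite{Low,GW}. A bump in a single region has rank one, so the obstruction persists under a rank constraint if each region needs its own guarantee. We therefore control the \emph{expected fraction of curves that leave their band at any time}. Separate $1-\alpha$ simultaneous bands for each region satisfy this requirement, but much shorter bands turn out to satisfy it too.

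For a single curve, the obstruction has been avoided by removing functions from the model \cite{GN}, or by covering only most time points \cite{Wahba,CLM}. The closest work to ours is that of Armstrong, Koles\'ar and Plagborg-M{\o}ller \cite{AKP}. They use the same averaging over units for scalar normal means, and calibrate intervals with estimated second and fourth moments. In low rank models, the debiased intervals of \cite{CFMY,CHLZ} require strong factors. The honest sets of \cite{CKLN} are Frobenius balls, and like the $L^2$ balls of \cite{RV} they are not designed to cover curves uniformly in time.

Our results differ from these in three respects. First, coverage holds in finite samples with no condition on the law of the errors, the strength of the factors or, if desired, the rank. Second, we identify the optimal length. With bounded rank, pooling $p$ curves multiplies the effective sample size by $p$ for estimation, but only by $\sqrt p$ for bands. If the rank is not assumed, pooling starts to help at $p\approx N^{1/(2d+1)}$, and the length then follows the exponent $2d/(4d+3)$. Third, we treat growing ranks. We show that many weak factors can imitate independent noise, which makes the bands longer, and that fourth moments put a sharp cap on this cost. To our knowledge, these rates are new.

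Section \ref{sec:model} describes the model and the bands. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses what remains open. All proofs are in the supplementary material.

\section{Model setup and construction of the bands}\label{sec:model}
We observe \eqref{population} for subjects $i=1,\dots,n$ at times $t_k=(k-1)/T$, $k=1,\dots,T$. Let $\bm x_i\in\R^s$ be the covariates, and let $\bm Y_i,\bm E_i\in\R^{p\times T}$ collect the responses and errors. The $\bm E_i$ are i.i.d.\ and independent of the covariates, on which we condition throughout. Fix one covariate $j\ge1$ and write $\bm\beta=\bm\beta_j=(\beta_1,\dots,\beta_p)^\top$. The intercept and the other coefficient functions are arbitrary.

Let $d,L>0$ and $D=\lceil d\rceil\le T$. The H\"older ball $\mathcal H$ consists of the functions $f$ with $\|f\|_\infty\le L$ and $|f^{(D-1)}(t)-f^{(D-1)}(t')|\le L|t-t'|^{d-D+1}$. The \emph{loading space} of $\bm\beta$ is the span of $\{\bm\beta(t):t\in[0,1]\}$. Its dimension $\rank(\bm\beta)$ is the number of dynamic factors. Put
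\[
\cF(r)=\{\bm\beta:\ \beta_1,\dots,\beta_p\in\mathcal H,\ \rank(\bm\beta)\le r\},\qquad 1\le r\le p .
\]
In particular, $\cF(p)$ carries no rank restriction.

A \emph{band} $\cC$ is a family of data dependent intervals $\cC_l(t)$. It \emph{misses} curve $l$ if $\beta_l(t)\notin\cC_l(t)$ for some $t\in[0,1]$. For $0<\alpha\le1/10$, it is \emph{honest on $\cF(R)$} if
\begin{equation}\label{honest}
\sup_{\bm\beta\in\cF(R)}\frac1p\sum_{l=1}^p\PP(\cC\text{ misses curve }l)\le\alpha .
\end{equation}
Its length is $\Len(\cC)=p^{-1}\sum_l\int_0^1|\cC_l(t)|\,dt$. We distinguish the rank $R$ that the analyst is willing to assume from the true rank $r\le R$.

Our construction takes $d,L,R,\alpha$ as inputs. It uses neither $r$ nor the noise level. Set
\[
N=nT,\quad H=\lceil\log_2(Np/\alpha)\rceil,\quad B=B_0H,\quad G=(2H+6)B,\quad \eta=\frac{\alpha}{4H^2}.
\]
Any integer $B_0\ge4$ suffices for coverage. For the length bounds we take $B_0=10^4$.

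\medskip\noindent\textbf{Sieve.}
Let $J$ be the largest integer with $2^JD\le T$. For $0\le u\le J$, let $V_u$ be the space of piecewise polynomials of degree less than $D$ on the $2^u$ dyadic cells of $[0,1]$. We use the inner product $\langle f,f'\rangle_T=T^{-1}\sum_kf(t_k)f'(t_k)$. Let $\{\phi_{uh}:1\le h\le m_u\}$ be an orthonormal basis of $V_0$ if $u=0$. If $u\ge1$, let it be an orthonormal basis of the complement of $V_{u-1}$ in $V_u$, with each function supported on one cell of level $u-1$. Thus $m_0=D$ and $m_u=D2^{u-1}$. Let $\Theta_u=(\langle\beta_l,\phi_{uh}\rangle_T)_{l,h}\in\R^{p\times m_u}$.

\medskip\noindent\textbf{Symmetric replicates.}
Form the differences $\tilde{\bm x}_i=\bm x_{2i}-\bm x_{2i-1}$ and $\tilde{\bm Y}_i=\bm Y_{2i}-\bm Y_{2i-1}$, and divide them into $G$ groups of nearly equal size. In each group, take the weights $\pi_i$ of least Euclidean norm such that $\sum_i\pi_i\tilde{\bm x}_i$ is the $j$th coordinate vector. We assume throughout that such weights exist. Expand the rows of $\sum_i\pi_i\tilde{\bm Y}_i$ in the sieve.

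At a fixed level, with $\Theta=\Theta_u$ and $m=m_u$, this gives $G$ independent matrices
\[
X^{g,b}=\Theta+Z^{g,b},\qquad 1\le g\le2H+6,\quad1\le b\le B .
\]
Each $Z^{g,b}$ has the same law as $-Z^{g,b}$, because it is linear in the differences $\bm E_{2i}-\bm E_{2i-1}$. We call $g$ the \emph{layer}.

\medskip\noindent\textbf{Upper confidence bounds for norms.}
Given $k$ layers of replicates $X^{g,b}$ of an array $\theta=(\theta_i)$, with $k$ even, define
\begin{equation}\label{Lambda}
\Lambda_k[\theta]=\Bigg\{\sum_{b_1,\dots,b_k=1}^B\Big(\sum_i\prod_{g=1}^kX_i^{g,b_g}\Big)^2\Bigg\}^{1/(2k)} .
\end{equation}
By Lemma \ref{lem:norm}, this statistic bounds the entrywise norm $\|\theta\|_k$ from above with high probability, without any variance estimate. Replicates of a linear image of $\Theta$ are the images of the replicates of $\Theta$.

\medskip\noindent\textbf{Algorithm.}
At each level, carry out the following steps for each $q\in\{1,2,4,\dots,2^{H-1}\}$.
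\begin{enumerate}
\item \emph{Estimate the factors, using layers $7,\dots,2H+6$.} Set $Q_0=I_m$. For $i=0,\dots,H-1$, let $\lambda_i=4^{-i}pL^2$, take two unused layers $g,g'$, and form
\[
W_b=\tfrac12Q_i\{(X^{g,b})^\top X^{g',b}+(X^{g',b})^\top X^{g,b}\}Q_i .
\]
Clip the eigenvalues of each $W_b$ to $[-16\lambda_i,16\lambda_i]$ and average over $b$. This gives an operator $\widehat S_i$ on the range of $Q_i$. Remove its top $q$ eigenvectors from that range (all of them, if fewer remain), and let $Q_{i+1}$ be the projection onto what is left. Put $Q=Q_H$ and $P=I_m-Q$.
\item \emph{Bound the remainder $\Theta Q$.} From layers $1,2$, compute $\Lambda=\Lambda_2[\Theta Q]$ and, for each column $h$, $\Lambda_{(h)}=\Lambda_2[(\Theta Q)_{\cdot h}]$. Put
\[
\bar\Lambda^2=m^{-1}\sum_h\Lambda_{(h)}^2,\qquad\omega_h=(1+\Lambda_{(h)}^2/\bar\Lambda^2)^{1/4},
\]
with $0/0=0$. From layers $3,\dots,6$, compute $\Lambda'=\Lambda_4[\Theta Q\operatorname{diag}(\omega_h^{-1})]$. Set
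\begin{equation}\label{w}
w_h=\min\Big\{\frac{\Lambda}{(\eta p)^{1/2}},\ \frac{R^{1/2}\Lambda_{(h)}}{(\eta p)^{1/2}},\ \frac{\omega_h\Lambda'}{(\eta p)^{1/4}}\Big\}.
\end{equation}
\item \emph{Form the intervals}
\[
I^q_{lh}=\Big[\min_b(X^{1,b}P)_{lh}-w_h,\ \max_b(X^{1,b}P)_{lh}+w_h\Big].
\]
\end{enumerate}
Let $I_{l,uh}$ be the intersection of these intervals over $q$ with $[-C_DLm_u^{-d-1/2},C_DLm_u^{-d-1/2}]$, where $C_D$ is the constant of Lemma \ref{lem:sieve}. Our band is the sum of intervals
\begin{equation}\label{band}
\widehat\cC_l(t)=\sum_{u=0}^J\sum_{h=1}^{m_u}\phi_{uh}(t)\,I_{l,uh}+[-C_DLT^{-d},\,C_DLT^{-d}].
\end{equation}
It is empty if one of the summands is empty. It can be computed in polynomial time. The use of the range of independent estimates in Step 3 is the HulC principle of \cite{KBW}, and the eigenvalue truncation in Step 1 follows Minsker \cite{Minsker}.

\section{Theoretical results}\label{sec:theory}
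We begin with coverage, which needs no further assumptions.

\begin{theorem}\label{thm:cover}
For every distribution of $\bm E_i$, the band $\widehat\cC$ is honest on $\cF(R)$.
\end{theorem}

The errors may be nonstationary, heavy tailed, and arbitrarily dependent across regions and times. The following two assumptions are used only to study length.

\begin{assumption}\label{ass:err}
The covariance matrix of $\operatorname{vec}(\bm E_i)$ exists and has operator norm at most $\sigma^2$.
\end{assumption}

This covers the locally stationary errors of \cite{DYZK} when their physical dependence measures $\delta(i,2)$ are summable and each region is correlated with a bounded number of others. Indeed, the martingale decomposition of \cite{Wu} gives $\operatorname{Var}\{\sum_ka_k\epsilon_l(t_k)\}\le\{\sum_{i\ge0}\delta(i,2)\}^2\sum_ka_k^2$. Some restriction across regions is necessary, since $p$ identical copies of one response are no more informative than one copy.

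\begin{assumption}\label{ass:design}
For a constant $C_0$, we have $\sum_{i=1}^nx_{ij}^2\le C_0n$, and the weights of each group satisfy $\sum_i\pi_i^2\le C_0G/n$.
\end{assumption}

For subgaussian covariates with a well conditioned covariance matrix, as in \cite{DYZK}, this holds with probability at least $1-1/n$ once $n\ge CG(s+\log n)$; see \cite[Theorem 5.39]{Ver}.

Below, $c$ and $C$ denote positive constants depending only on $d,L,\sigma,C_0$. Let $p_\alpha=\alpha^2p$ and define
\begin{align*}
\rho_0&=N^{-\frac d{2d+1}},&\rho_1(R)&=\Big(\frac R{N\sqrt{p_\alpha}}\Big)^{\frac d{2d+1}},\\
\rho_2(r)&=\Big(\frac r{N\sqrt{p_\alpha}}\Big)^{\frac{2d}{4d+3}},&\rho_3&=(N^4p_\alpha)^{-\frac d{8d+5}} .
\end{align*}
All our rates have the form
\[
\psi_r(\rho)=T^{-d}+\min\big\{\rho_0,\ \sqrt{r/N}+\rho\big\}.
\]
Finally, let $\gamma(\bm\beta)$ be the largest diagonal entry of the projection onto the loading space. The upper bound involving $\rho_3$, and only that one, uses the condition
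\begin{equation}\label{lev}
\gamma(\bm\beta)\le r^{-2}p^{-1/2}.
\end{equation}
For $r\ll p^{1/6}$, this is weaker than the usual incoherence condition $\gamma(\bm\beta)=O(r/p)$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{ass:err} and \ref{ass:design} hold. For every $1\le r\le R\le p$ and $\bm\beta\in\cF(r)$,
\[
\E\Len(\widehat\cC)\le CH^4\psi_r(\rho)
\]
for each of the following choices of $\rho$:
\begin{enumerate}
\item[(i)] $\rho=\rho_2(r)$;
\item[(ii)] $\rho=\sqrt r\,\rho_1(R)$, and also $\rho=\rho_1(R)$ if $rR\le\sqrt{p_\alpha}$;
\item[(iii)] $\rho=\rho_3$, if \eqref{lev} holds.
\end{enumerate}
\end{theorem}

The next result applies even to bands that know the error distribution.

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{ass:design} holds and the entries of $\bm E_i$ are independent $N(0,1)$. Let $1\le r\le R\le p$, and let $\cC$ be any band that is honest on $\cF(R)$. Then
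\begin{equation}\label{low1}
\sup_{\bm\beta\in\cF(r)}\E\Len(\cC)\ge c\,\psi_r\big(\min\{\rho_1(R),\rho_2(1)\}\big).
\end{equation}
If $R=p$, then also
\begin{equation}\label{low2}
\sup_{\bm\beta\in\cF(r)}\E\Len(\cC)\ge\frac c{\log^3(2r)}\,\psi_r\big(\min\{\rho_2(r),\rho_3\}\big).
\end{equation}
If $r\le p^{1/6}/2$, both suprema may be restricted to $\bm\beta$ satisfying \eqref{lev}.
\end{theorem}

In the setting of Theorem \ref{thm:lower}, let $\mathcal L(r,R)$ be the infimum of $\sup_{\cF(r)}\E\Len(\cC)$ over bands honest on $\cF(R)$. Define $\mathcal L^\circ(r,R)$ in the same way, with the supremum restricted by \eqref{lev}. Write $\approx$ for equality up to constants and a factor $H^7$.

\begin{corollary}\label{cor}
The following rates hold, and $\widehat\cC$ attains each of them.
\begin{enumerate}
\item[(a)] If $r$ is bounded, then $\mathcal L(r,R)\approx\psi_1(\min\{\rho_1(R),\rho_2(1)\})$ for all $r\le R\le p$.
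\item[(b)] If $r\le p_\alpha^{1/4}$, then $\mathcal L(r,r)\approx\psi_r(\rho_1(r))$.
\item[(c)] If $\rho_2(r)\le\rho_3$, then $\mathcal L(r,p)\approx\psi_r(\rho_2(r))$.
\item[(d)] If $r\le p^{1/6}/2$, then $\mathcal L^\circ(r,p)\approx\psi_r(\min\{\rho_2(r),\rho_3\})$.
\end{enumerate}
\end{corollary}

\begin{remark}
Fix $r$ and $\alpha$, and ignore logarithms and $T^{-d}$. The table compares bands with estimation in root mean square error per curve. Its first row is the usual low rank error bound \cite{NW}, balanced against the sieve bias.
\begin{center}
\begin{tabular}{lll}
\hline
Task&Rate, in addition to $N^{-1/2}$&Parametric once\\
\hline
Estimation&$(Np)^{-d/(2d+1)}$&$p\ge N^{1/(2d)}$\\
Band, rank assumed&$(N\sqrt p)^{-d/(2d+1)}$&$p\ge N^{2/(2d)}$\\
Band, rank not assumed&$\min\{\rho_0,(N\sqrt p)^{-2d/(4d+3)}\}$&$p\ge N^{3/(2d)}$\\
\hline
\end{tabular}
\end{center}
For $p=N^a$ with $0<a<1/d$, every honest band is polynomially longer than the estimation error, even if the rank is known to be at most one. No bootstrap or debiasing scheme can avoid this. On the other hand, for $p\ge N^{3/(2d)}$ a band can be valid for all smooth curves and still have nearly parametric length whenever the rank happens to be bounded.
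\end{remark}

\begin{remark}
The bounds are uniform in $\alpha$, so they also give the price of missing fewer curves. If the expected number $\alpha p$ of missed curves must be at most $\sqrt p$, then $p_\alpha\le1$ and \eqref{low1} is at least $c\rho_0$. Low rank then gives no polynomial gain.
\end{remark}

\begin{remark}
The exponents can be understood as follows. Cut $[0,1]$ into $m$ cells, and give each of about $\alpha p$ curves one bump of $\mu$ standard errors. If the bumps share $R$ cells, each such cell has energy $\alpha p\mu^2/R$ against fluctuations $\sqrt p$. This gives $\rho_1$. If they are scattered, their total energy $\alpha p\mu^2$ competes with fluctuations $\sqrt{pm}$. This gives $\rho_2(1)$. A signal of rank $r$ can have $r$ undetectable factors, each of energy nearly $\sqrt{pm}$, and Lemma \ref{lem:imitate} shows that their total energy can conceal the bumps. This gives $\rho_2(r)$. Fourth moments expose the bumps once $\alpha p\mu^4\gg\sqrt{pm}$, which gives $\rho_3$. For example, if $d=1$, $\alpha$ is fixed, $T\asymp p\asymp N^{1/2}$ and $r\asymp N^{1/13}$, then the rate in (d) is $\rho_3\asymp N^{-9/26}$.
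\end{remark}

\section{Discussion}\label{sec:disc}
We have constructed simultaneous bands for the model of \cite{DYZK}. For bounded rank, their length is optimal up to logarithms for all $p$, $R$ and $\alpha\le1/10$. For growing rank, it is optimal in the cases of Corollary \ref{cor}.

Several questions remain. First, our bounds need not match outside those cases. In particular, we do not know whether $\rho_3$ can be attained in polynomial time without \eqref{lev}. Second, strong correlation between regions leaves coverage intact but may change the optimal length. Third, our results are theoretical. The sample splitting and the constants are conservative, and a version calibrated for studies of ordinary size is still needed.

\newpage
\begin{center}{\Large Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Some preliminaries}
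We write $\Gamma,\Gamma'$ for arrays of independent $N(0,1)$ variables, independent of everything else. Total variation between random arrays refers to their laws. We use three standard facts.

\begin{enumerate}
\item[(F1)] Let $M_b$ be independent, centered, symmetric $m\times m$ matrices with $\|M_b\|\le a$ and $\|\sum_b\E M_b^2\|\le v$. Then $\PP(\|\sum_bM_b\|\ge x)\le2m\exp\{-x^2/(2v+2ax/3)\}$ \cite{Tropp}.
\item[(F2)] Let $A$ be a random array with independent copy $\tilde A$ and $\E e^{|\langle A,\tilde A\rangle|}<\infty$. Let $f_A$ be the density of $A+\Gamma$ relative to $\Gamma$. For two such arrays, Hermite expansion in $L^2$ of the law of $\Gamma$ gives
\[
\|f_A\|^2=\E e^{\langle A,\tilde A\rangle},\qquad\|f_A-f_{A'}\|^2=\sum_{k\ge1}\frac{\|\E A^{\otimes k}-\E A'^{\otimes k}\|_F^2}{k!};
\]
see \cite{IS,WY}. Also $\|\E A^{\otimes k}\|_F^2=\E\langle A,\tilde A\rangle^k$ and $2\TV(A+\Gamma,A'+\Gamma)\le\|f_A-f_{A'}\|$.
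\item[(F3)] A hypergeometric variable $U$ satisfies $\E e^{xU}\le\exp\{(e^x-1)\E U\}$, by comparison with the binomial \cite{Hoe}.
\end{enumerate}

\begin{lemma}\label{lem:sieve}
There is a constant $C_D$, depending only on $D$, such that $\int_0^1|\phi_{uh}|\le C_Dm_u^{-1/2}$ and, for all $f\in\mathcal H$,
\[
|\langle f,\phi_{uh}\rangle_T|\le C_DLm_u^{-d-1/2},\qquad\Big\|f-\sum_{u\le J}\sum_h\langle f,\phi_{uh}\rangle_T\phi_{uh}\Big\|_\infty\le C_DLT^{-d}.
\]
\end{lemma}
\begin{proof}
A cell $U$ of level $u\le J$ contains $k\ge D$ grid points, with $T2^{-u}/2\le k\le2T2^{-u}$. These contain $\lfloor k/D\rfloor$ disjoint arithmetic progressions of length $D$ and step $\lfloor k/D\rfloor/T\ge2^{-u}/(4D)$. Apply Lagrange interpolation on each progression and average. For every polynomial $F$ of degree less than $D$, this gives
\begin{equation}\label{normeq}
\sup_U|F|\le C2^{u/2}\|F1_U\|_T ,
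\end{equation}
with $C$ depending only on $D$. Thus $\langle\cdot,\cdot\rangle_T$ is an inner product on $V_J$, and the bound on $\int|\phi_{uh}|$ follows.

On $U$, the function $f$ is within $L2^{-ud}$ of its Taylor polynomial of degree $D-1$. For $u\ge1$, $\phi_{uh}$ is orthogonal to such polynomials on its supporting cell, so Cauchy--Schwarz bounds the coefficient. For $u=0$, use $\|f\|_\infty\le L$. Finally, projection onto $V_J$ acts cell by cell and reproduces polynomials. By \eqref{normeq} it is bounded in the supremum norm. Since $2^J>T/(2D)$, the last bound follows.
\end{proof}

Under Assumptions \ref{ass:err} and \ref{ass:design}, every replicate error $Z$ is centered and satisfies
\begin{equation}\label{nu}
\E\langle A,Z\rangle^2\le\nu^2\|A\|_F^2\quad\text{for all }A,\qquad\nu^2:=\frac{\max\{2\sigma^2C_0G,L^2\}}N\le\frac{CH^2}N .
\end{equation}
Indeed, let $\Phi=(\phi_{uh}(t_k))_{h,k}$. Then $\Phi\Phi^\top=TI$ and $\langle A,Z\rangle=\sum_i\pi_i\langle A\Phi/T,\bm E_{2i}-\bm E_{2i-1}\rangle$. Property \eqref{nu} is preserved when $Z$ is multiplied on the right by a fixed contraction.

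Let $\Pi$ be the projection onto the loading space. It fixes every column of $\Theta Q$. Writing $c_h=\|(\Theta Q)_{\cdot h}\|_2^2$, Cauchy--Schwarz gives
\begin{equation}\label{leverage}
(\Theta Q)_{lh}^2\le\Pi_{ll}\,c_h,\qquad\text{where }\sum_l\Pi_{ll}=\rank(\bm\beta).
\end{equation}

\section{Technical proofs}
\subsection{Some auxiliary lemmas}
The first two lemmas concern the construction of the band.

\begin{lemma}\label{lem:norm}
Let $k$ be even and $\theta\in\R^M$. Let $X^{g,b}=\theta+Z^{g,b}$, where the $Z^{g,b}$ are independent and symmetrically distributed. Then $\PP(\Lambda_k[\theta]<\|\theta\|_k)\le k2^{-B}$. If also $\operatorname{Cov}(Z^{g,b})\preceq\nu^2I$, then
\[
\E\Lambda_k[\theta]^{2k}\le(2B)^k\big(\|\theta\|_k^{2k}+M\nu^{2k}\big).
\]
\end{lemma}
\begin{proof}
Put $S_0=\sum_i\theta_i^k$. For $g=1,\dots,k$ in turn, choose $b_g$ to maximize
\[
S_g=\sum_i\theta_i^{k-g}\prod_{g'\le g}X_i^{g',b_{g'}}.
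\]
Given the earlier layers, the $B$ candidate values of $S_g-S_{g-1}$ are independent and symmetric. Hence $S_g\ge S_{g-1}$ except with probability at most $2^{-B}$. Since $\Lambda_k[\theta]^k\ge S_k$, the first claim follows.

The expectation of each square in \eqref{Lambda} is the sum of the entries of the Hadamard product of the $k$ matrices $\theta\theta^\top+\operatorname{Cov}(Z^{g,b_g})$. By the Schur product theorem, this sum can only increase when each covariance is replaced by $\nu^2I$. It is therefore at most
\[
\|\theta\|_k^{2k}+\sum_i\{(\theta_i^2+\nu^2)^k-\theta_i^{2k}\}\le2^k(\|\theta\|_k^{2k}+M\nu^{2k}).
\]
There are $B^k$ squares.
\end{proof}

\begin{lemma}\label{lem:sub}
Suppose \eqref{nu} holds, $\|\Theta\|^2\le pL^2$ and $\rank\Theta\le r\le q$. With probability at least $1-1/N$,
\begin{equation}\label{Delta}
\|\Theta Q\|_F^2\le r\nu^2(m+\sqrt{pm}).
\end{equation}
\end{lemma}
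\begin{proof}
Let $\lambda_*=\nu^2(m+\sqrt{pm})$. We have $\|\Theta Q_0\|^2\le\lambda_0$ and $\lambda_H\le L^2/N\le\lambda_*$. Condition on $Q_i$, write $\lambda=\lambda_i$, and suppose that $\|\Theta Q_i\|^2\le\lambda$ and $\lambda>\lambda_*$.

For two independent fresh replicates $X,X'$, put $V=Q_iX^\top X'Q_i$. Its mean is $S=Q_i\Theta^\top\Theta Q_i$. By \eqref{nu},
\[
\E X'Q_iX'^\top\preceq\Psi:=\Theta Q_i\Theta^\top+m\nu^2I_p,\qquad\E Z^\top\Psi Z\preceq\nu^2\tr(\Psi)I_m .
\]
Consequently
\[
\|\E VV^\top\|\le\lambda(\lambda+m\nu^2)+\nu^2(m\lambda+pm\nu^2)\le4\lambda^2 ,
\]
and the same bound holds for $V^\top V$. Since $\{(V+V^\top)/2\}^2\preceq(VV^\top+V^\top V)/2$, we get $\E W_b^2\preceq4\lambda^2I$.

Clipping at $\pm16\lambda$ moves a real number $x$ by at most $x^2/(64\lambda)$. Hence $\|\E\widehat S_i-S\|\le\lambda/16$. Apply (F1) with $a=32\lambda$, $v=4B\lambda^2$ and $x=B\lambda/16$. Except with probability at most $2me^{-B/2400}$, we obtain $\|\widehat S_i-S\|\le\lambda/8$. Since $\rank S\le q$, all eigenvalues of $\widehat S_i$ after the top $q$ are then at most $\lambda/8$. Therefore
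\[
\|\Theta Q_{i+1}\|^2=\|Q_{i+1}SQ_{i+1}\|\le\lambda/4=\lambda_{i+1}.
\]
Iterate until $\lambda_i\le\lambda_*$. Later stages only shrink the projection, so $\|\Theta Q\|^2\le\lambda_*$. The total failure probability is at most $2Hme^{-B/2400}\le2^{-H}\le1/N$. Since $\rank(\Theta Q)\le r$, \eqref{Delta} follows.
\end{proof}

The next two lemmas are the main ingredients of \eqref{low2}. Matching the moments of two scalar priors is a classical device \cite{LNS,WY}, also used in tolerant testing \cite{KMWB}. We apply it to the spectrum of a matrix whose factors lie below the detection threshold studied in \cite{OMH}. We match a range of power sums while leaving the first one free.

\begin{lemma}\label{lem:power}
For each integer $K\ge1$, there are $x,y\in(0,2]^K$ such that
\[
\sum_ix_i-\sum_iy_i=t_0:=\frac1{24K^3},\qquad\sum_ix_i^k=\sum_iy_i^k\quad(2\le k\le K).
\]
\end{lemma}
\begin{proof}
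Let $x_i=i^2/K^2$. For distinct nodes $y$, let $\ell_i(y)=\prod_{i'\ne i}y_{i'}/(y_{i'}-y_i)$ be the value at zero of the $i$th Lagrange polynomial. Direct calculation gives
\[
|\ell_i(x)|=\frac{2(K!)^2}{(K-i)!(K+i)!}\le2 .
\]
Suppose $\|y-x\|_\infty\le1/(8K^3)$. Each numerator factor then grows by a factor at most $1+1/(8K)$, and each denominator factor retains a fraction at least $1-1/(12K)$ of its size. Thus $|\ell_i(y)|\le3$. The solution of $\dot y_i=-\ell_i(y)$ started at $x$ therefore stays in this neighborhood up to time $t_0$.

By interpolation, $\sum_i\ell_i(y)y_i^{k-1}$ equals $1$ for $k=1$ and $0$ for $2\le k\le K$. So $\sum_iy_i$ decreases at unit speed, while the other power sums are constant. Take the solution at time $t_0$.
\end{proof}

\begin{lemma}[Weak factors imitate noise]\label{lem:imitate}
Let $r\ge K\ge1$ be integers and $0\le v\le r/(1536K^6\sqrt{pm})$. Let $\bm a_i\in\{\pm1\}^p$ and $\bm c_i\in\{\pm1\}^m$, $i\le r$, be independent and uniform. There are numbers $\kappa_i,\kappa_i'\in[0,10K^2\sqrt{v/r}]$ such that
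\[
\TV\Big(\sum_{i\le r}\kappa_i\bm a_i\bm c_i^\top+\Gamma,\ \ \sum_{i\le r}\kappa_i'\bm a_i\bm c_i^\top+\sqrt v\,\Gamma'+\Gamma\Big)\le2r2^{-K}.
\]
\end{lemma}
\begin{proof}
Take $x,y,t_0$ from Lemma \ref{lem:power}. Put $r'=\lfloor r/K\rfloor$ and $\tau=v/(r't_0)$. Then $\tau\le48K^4v/r\le1/(32K^2\sqrt{pm})$. Consider the blocks
\[
A=\sum_{i\le K}\sqrt{\tau x_i}\,\bm a_i\bm c_i^\top,\qquad A'=\sum_{i\le K}\sqrt{\tau y_i}\,\bm a_i\bm c_i^\top+\sqrt{\tau t_0}\,\Gamma' .
\]
Their odd cumulant tensors vanish. Their covariances agree, because $\bm a_i\bm c_i^\top$ has identity covariance. For $2\le k\le K$, their cumulants of order $2k$ are the multiples $\tau^k\sum x_i^k$ and $\tau^k\sum y_i^k$ of the same tensor, so these agree too. Hence all moments up to order $2K$ agree. By (F2),
\begin{equation}\label{tail}
\|f_A-f_{A'}\|^2\le2\sum_{k>2K}\frac{\E\langle A,\tilde A\rangle^k+\E\langle A',\tilde A'\rangle^k}{k!}\le2\cdot4^{-K}\big(\E e^{2\langle A,\tilde A\rangle}+\E e^{2\langle A',\tilde A'\rangle}\big).
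\end{equation}

Each inner product is a sum of at most $(K+1)^2$ terms. Each term is a coefficient of size at most $2\tau$ times a variable of one of the types
\[
\langle\bm a,\tilde{\bm a}\rangle\langle\bm c,\tilde{\bm c}\rangle,\qquad\bm a^\top\Gamma'\bm c,\qquad\langle\Gamma',\tilde\Gamma'\rangle .
\]
For $z^2pm<1$, all three have moment generating function at most $(1-z^2pm)^{-1/2}$. For the first, this follows by applying the subgaussian bound for sums of signs twice. For the other two, the exact values are $e^{z^2pm/2}$ and $(1-z^2)^{-pm/2}$. Since $4\tau(K+1)^2\le1/(2\sqrt{pm})$, H\"older's inequality bounds both expectations in \eqref{tail} by $2$. As the inner products are symmetrically distributed, this also verifies the integrability needed in (F2). We conclude that $\TV(A+\Gamma,A'+\Gamma)\le2\cdot2^{-K}$.

Now add $r'$ independent blocks and replace them one at a time. Adding an independent array cannot increase total variation, so the total cost is at most $2r'2^{-K}$. The Gaussian parts have total variance $r'\tau t_0=v$. All coefficients are at most $\sqrt{2\tau}\le10K^2\sqrt{v/r}$, and we set the unused ones to zero.
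\end{proof}

\subsection{Proof of Theorem \ref{thm:cover}}
\begin{proof}
Fix a level and a value of $q$, and condition on the layers used in Step 1. By symmetry and independence, the range of $(X^{1,b}P)_{lh}$ over $b$ fails to contain $(\Theta P)_{lh}$ with probability at most $2\cdot2^{-B}$. For a given row $l$, this happens for some $h$ with probability at most $2m2^{-B}$.

Apply Lemma \ref{lem:norm}, conditioning also on layers $1,2$ in the case of $\Lambda'$. Except with probability at most $(2m+6)2^{-B}$,
\[
\sum_{l,h}(\Theta Q)_{lh}^2\le\Lambda^2,\qquad c_h\le\Lambda_{(h)}^2\ \text{ for all }h,\qquad\sum_{l,h}(\Theta Q)_{lh}^4/\omega_h^4\le\Lambda'^4 .
\]
On this event, each of the three terms in \eqref{w} is exceeded by some $|(\Theta Q)_{lh}|$ in at most $\eta p$ rows. For the first and third terms, this follows by counting. For the second, \eqref{leverage} shows that such a row has $\Pi_{ll}>R/(\eta p)$, while $\tr\Pi\le R$.

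The expected fraction of rows with $\Theta_{lh}\notin I^q_{lh}$ for some $h$ is therefore at most $3\eta+10T2^{-B}$. This is at most $4\eta$, because $T/\alpha\le2^H$, $B\ge4H$ and $H\ge4$. There are at most $H$ levels and $H$ values of $q$, and $4\eta H^2=\alpha$. By Lemma \ref{lem:sieve}, a curve whose coefficients lie in all these intervals lies in \eqref{band} at every $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We first record where the rates come from. The functions $x^{-d}$ and $\sqrt{x/N}f(x)$ cross at the following heights:
\begin{equation}\label{cross}
\begin{array}{c|cccc}
f(x)&1&\sqrt R\,p_\alpha^{-1/4}&\sqrt r\,(x/p_\alpha)^{1/4}&(x/p_\alpha)^{1/8}\\\hline
\text{height}&\rho_0&\rho_1(R)&\rho_2(r)&\rho_3
\end{array}
\end{equation}
The first function decreases and the second increases, so their minimum never exceeds the stated height.

\begin{proof}
Put $S_u=p^{-1}m_u^{-1/2}\sum_{l,h}|I_{l,uh}|$. By Lemma \ref{lem:sieve},
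\begin{equation}\label{lensum}
\Len(\widehat\cC)\le CT^{-d}+C\sum_{u\le J}S_u,\qquad S_u\le Cm_u^{-d}.
\end{equation}
Fix a level. Given $P$, \eqref{nu} shows that the range of $(X^{1,b}P)_{lh}$ over $b$ has expected length at most $2\nu\sqrt{BP_{hh}}$. These ranges contribute at most $2\nu\sqrt{B\tr P}$ to the expectation of $S_u$. For $q=2^{H-1}\ge m$ we have $P=I$ and $w_h=0$, so
\begin{equation}\label{plain}
\E S_u\le2\nu\sqrt{Bm}.
\end{equation}

Now take the value of $q$ in $[r,2r)$, so that $\tr P\le2rH$. Lemma \ref{lem:sub} applies, since $\|\Theta\|_F^2\le pL^2$ by Bessel's inequality. Let $\Omega$ be the event that \eqref{Delta} holds and that $c_h\le\Lambda_{(h)}^2$ for all $h$. Then $\PP(\Omega^c)\le2/N$. With $\bar w=m^{-1}\sum_hw_h$,
\begin{equation}\label{Su}
\E S_u\le C/N+2\nu\sqrt{2rHB}+2\sqrt m\,\E(\bar w1_\Omega).
\end{equation}
To bound the last term, condition on any $Q$ satisfying \eqref{Delta}, and write $\Delta^2=\|\Theta Q\|_F^2$. Lemma \ref{lem:norm} gives
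\begin{align}
\E\Lambda^2&\le2B(\Delta^2+\nu^2\sqrt{pm}),\label{m1}\\
\E\bar\Lambda^2&\le2B(\Delta^2/m+\nu^2\sqrt p)\le2B\nu^2\sqrt p\,\Big(1+\frac r{\sqrt m}+\frac r{\sqrt p}\Big)\le6B\nu^2r\sqrt p.\label{m2}
\end{align}

\noindent\underline{Case (i)}: For $m\le p$, the first term of \eqref{w} and \eqref{m1} give
\[
\E(\bar w1_\Omega)\le CH^{3/2}\nu\sqrt r\,(m/p_\alpha)^{1/4}.
\]

\noindent\underline{Case (ii)}: For every $m$, the second term of \eqref{w} and \eqref{m2} give
\[
\{\E(\bar w1_\Omega)\}^2\le CH^3\nu^2\frac R{\sqrt{p_\alpha}}\Big(1+\frac r{\sqrt m}+\frac r{\sqrt p}\Big).
\]
The bracket is always at most $3r$. Suppose now that $rR\le\sqrt{p_\alpha}$, so that $r\le\sqrt p$. Either $r\le\sqrt m$, or $rR/\sqrt{p_\alpha m}\le m^{-1/2}<r/m$. In both cases the right side is at most $CH^3\nu^2(R/\sqrt{p_\alpha}+r/m)$.

\medskip\noindent\underline{Case (iii)}: Let $m\le p$. On $\Omega$ we have $c_h/\omega_h^4\le\bar\Lambda^2$. By \eqref{leverage},
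\[
\sum_{l,h}(\Theta Q)_{lh}^4/\omega_h^4\le\gamma(\bm\beta)\sum_hc_h^2/\omega_h^4\le\gamma(\bm\beta)\Delta^2\bar\Lambda^2 .
\]
By \eqref{lev}, \eqref{Delta} and \eqref{m2}, the right side has expectation at most $12B\nu^4\sqrt{pm}$. The event $\Omega$ and the weights $\omega_h\ge1$ do not depend on layers $3,\dots,6$. Lemma \ref{lem:norm} and Jensen's inequality therefore give $\E(\Lambda'1_\Omega)\le CB^{3/4}\nu(pm)^{1/8}$. Since $m^{-1}\sum_h\omega_h\le2^{1/4}$, the third term of \eqref{w} yields
\[
\E(\bar w1_\Omega)\le CH^{3/2}\nu\,(m/p_\alpha)^{1/8}.
\]

Combining these bounds with \eqref{nu} and \eqref{lensum}--\eqref{Su}, we obtain in each case
\[
\E S_u\le CH^{5/2}\min\big\{m^{-d},\ \sqrt{m/N},\ \sqrt{r/N}+\sqrt{m/N}f(m)\big\}.
\]
Here $f$ is the corresponding entry of \eqref{cross}, multiplied by $\sqrt r$ for the first claim of (ii). In cases (i) and (iii) with $m>p$, we have $f(m)\ge1$, and the bound follows from \eqref{plain}. Now use \eqref{cross} and sum over the at most $H$ levels.
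\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Set the intercept and the other coefficient functions to zero. Let $\mathcal G$ be the class over which the supremum is taken, with or without \eqref{lev}. It contains $\bm\beta=0$. Fix a smooth function $\varphi$ with support in $(0,1)$, $0\le\varphi\le1$, and $\varphi=1$ on $[1/4,3/4]$. For $1\le m\le T$ and $z\in\R^{p\times m}$, put
\[
\beta^z_l(t)=\varsigma\sum_{h=1}^mz_{lh}\,\varphi(mt-h+1),\qquad\varsigma=\Big(\frac m{2C_0N}\Big)^{1/2}.
\]
The loading space of $\bm\beta^z$ is the column space of $z$. All the curves lie in $\mathcal H$ if $\max|z_{lh}|\le\bar z:=c_\varphi Lm^{-d}/\varsigma$, where $c_\varphi>0$ depends only on $\varphi$ and $d$.

In this submodel, the variables $e_hz_{lh}+\Gamma_{lh}$ are sufficient, where
\[
e_h^2=\varsigma^2\sum_ix_{ij}^2\sum_k\varphi(mt_k-h+1)^2\le1 .
\]
They can be simulated from $z+\Gamma$. We may therefore regard $\cC$ as a randomized function of $z+\Gamma$. The following lemma adapts the arguments of \cite{Pratt,Low} to the criterion \eqref{honest}.

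\begin{lemma}\label{lem:reduce}
Let $\delta=1/100$, $\mu>0$ and $\lambda\ge10\alpha$. Let $z^0,z^1$ be random matrices with $\PP(\bm\beta^{z^0}\in\mathcal G)\ge1-\delta$ and $\bm\beta^{z^1}\in\cF(R)$ almost surely. Let $\xi\in\{0,\pm1\}^{p\times m}$ be jointly distributed with $z^1$. Suppose that, for all $l,h$ and both signs,
\begin{enumerate}
\item[(a)] $\PP(\xi_{lh}=\pm1)=\lambda/(2m)$ and $\E(\sum_h|\xi_{lh}|)^2\le\lambda+\lambda^2$;
\item[(b)] $\PP(\pm z^1_{lh}\ge\mu/2\mid\xi_{lh}=\pm1)\ge1-\delta$;
\item[(c)] the law of $z^1+\Gamma$ given $\xi_{lh}=\pm1$ is within total variation $\delta$ of the law of $z^0+\Gamma$.
\end{enumerate}
Then $\sup_{\mathcal G}\E\Len(\cC)\ge\varsigma\mu/40$.
\end{lemma}
\begin{proof}
Let $M_l$ be the event that curve $l$ is missed under $z^1$, and put
\[
q_{lh}=\PP(M_l\mid\xi_{lh}=1)+\PP(M_l\mid\xi_{lh}=-1).
\]
By (a), Cauchy--Schwarz and honesty,
\[
\frac1{pm}\sum_{l,h}q_{lh}=\frac2{\lambda p}\sum_l\E\Big(1_{M_l}\sum_h|\xi_{lh}|\Big)\le2\sqrt{\alpha/\lambda+\alpha}<0.9 .
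\]
Let $t$ lie in the middle half of the $h$th cell, where $\beta_l^z(t)=\varsigma z_{lh}$. By (b) and (c), under $z^0$ the interval $\cC_l(t)$ meets both $[\varsigma\mu/2,\infty)$ and $(-\infty,-\varsigma\mu/2]$ with probability at least $1-q_{lh}-4\delta$. Hence
\[
\PP\big(|\cC_l(t)|\ge\varsigma\mu,\ \bm\beta^{z^0}\in\mathcal G\big)\ge1-q_{lh}-5\delta .
\]
Integrate over these $t$, which have total measure $1/2$, and average over $l$.
\end{proof}

To handle \eqref{lev}, let $U$ be a matrix of independent signs with $p$ rows and at most $r\le p^{1/6}/2$ columns. Then $\E\|U^\top U/p-I\|_F^2\le r(r-1)/p$. So $U^\top U\succeq pI/2$ except with probability at most $4r(r-1)/p<\delta$. On this event, the projection onto any subspace of the column space of $U$ has diagonal entries at most $2r/p\le r^{-2}p^{-1/2}$. Every $z^0$ below is zero or has its columns in the span of such a matrix $U$. The restriction \eqref{lev} therefore needs no further attention.

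\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $c_1>0$ be a sufficiently small universal constant.

\medskip\noindent\underline{Step 1: the grid}. Let all $p$ curves equal $c_\varphi LT^{-d}\sum_{h\le T}\varphi(Tt-h+1)$, or let all equal its negative. Both choices lie in $\cF(1)$ and vanish on the grid, so they generate the same data as $\bm\beta=0$. Honesty then gives $\E\Len(\cC)\ge(1-2\alpha)c_\varphi LT^{-d}$ at $\bm\beta=0$.

\medskip\noindent\underline{Step 2: the loadings}. Let $m\le\min\{r,T\}$. Let $\xi$ consist of independent signs, and take $\lambda=m$, $\mu=\min\{\delta,\bar z\}$ and $z^0=z^1=\mu\xi$. Conditions (a) and (b) are immediate. Conditioning on one sign changes the law of the data by at most $\mu$ in total variation, which gives (c). Thus
\begin{equation}\label{s2}
\sup_{\mathcal G}\E\Len(\cC)\ge c\min\{m^{-d},\sqrt{m/N}\}.
\end{equation}

\noindent\underline{Step 3: bumps in a few hidden cells}. Let $m\le T$, $\lambda=10\alpha\le1$ and $R'=\min\{R,\lfloor\sqrt m\rfloor\}$. Draw a uniform set $S$ of $R'$ columns. Given $S$, the rows of $\xi$ are independent. Each is zero with probability $1-\lambda$, and otherwise has a single random sign at a uniform position in $S$. Take $z^0=0$ and $z^1=\mu\xi$, where
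\[
\mu=c_1\min\{\bar z,\ 1,\ \sqrt{R'}\,p_\alpha^{-1/4}\}.
\]
Then $\bm\beta^{z^1}\in\cF(R)$, and (a) and (b) hold.

Given $\xi_{lh}=1$, or given $\xi_{lh}=-1$, the set $S$ is uniform among the sets containing $h$. For two independent draws from this conditional law,
\begin{align*}
\E e^{\mu^2\langle\xi,\tilde\xi\rangle}&=e^{\mu^2}\,\E\Big\{1+\frac{\lambda^2|S\cap\tilde S|}{R'^2}(\cosh\mu^2-1)\Big\}^{p-1}\le e^{c_1^2}\,\E e^{100c_1^4|S\cap\tilde S|}.
\end{align*}
The variable $|S\cap\tilde S|-1$ is hypergeometric with mean at most one. By (F3), the right side tends to one as $c_1\to0$, uniformly in all parameters. So (c) follows from (F2), and
\begin{equation}\label{s3}
\sup_{\mathcal G}\E\Len(\cC)\ge c\min\Big\{m^{-d},\ \sqrt{m/N}\min\big(1,\ \sqrt R\,p_\alpha^{-1/4},\ (m/p_\alpha)^{1/4}\big)\Big\}.
\end{equation}

\noindent\underline{Step 4: bumps concealed by weak factors}. Let $R=p$ and $m\le T$. We show that
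\begin{equation}\label{s4}
\sup_{\mathcal G}\E\Len(\cC)\ge\frac c{\log^3(2r)}\min\Big\{m^{-d},\ \sqrt{m/N}\min\big(1,\ \sqrt r\,(m/p_\alpha)^{1/4},\ (m/p_\alpha)^{1/8}\big)\Big\}.
\end{equation}
For $m\le r$ this follows from \eqref{s2}, and for bounded $r$ from \eqref{s3}. So assume $r_0\le r\le m$, where $r_0$ is a large universal constant. Put $K=\lceil2\log_2r\rceil\le r$, $\lambda=10\alpha$, $\varepsilon=\lambda/m$, and
\[
\mu=c_1K^{-3}\min\{\bar z,\ 1,\ \sqrt r\,(m/p_\alpha)^{1/4},\ (m/p_\alpha)^{1/8}\},\qquad v=\varepsilon\mu^2 .
\]
Then $v\le10c_1^2r/(K^6\sqrt{pm})$, so Lemma \ref{lem:imitate} applies. Independently of the sign vectors in that lemma, let the $\xi_{lh}$ be i.i.d., equal to each of $\pm1$ with probability $\varepsilon/2$ and to zero otherwise. Set
\[
z^0=\sum_{i\le r}\kappa_i\bm a_i\bm c_i^\top,\qquad z^1=A_1+\mu\xi,\qquad A_1=\sum_{i\le r}\kappa_i'\bm a_i\bm c_i^\top .
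\]
Since $v\le\mu^2/r$, all entries of $z^0$ and $z^1$ are at most $\mu+10K^2\sqrt{rv}\le11K^2\mu\le\bar z$ in absolute value. Thus $\bm\beta^{z^0}\in\cF(r)$ and $\bm\beta^{z^1}\in\cF(p)$. Condition (a) holds because the row counts are binomial. Each entry of $A_1$ is centered with variance at most $100K^4\mu^2/r$. Chebyshev's inequality gives (b) when $r_0$ is large.

For (c), we make three comparisons. First, removing the conditioning on $\xi_{lh}$ costs at most $\mu\le c_1$ in total variation.

Second, we replace $\mu\xi$ by $\sqrt v\,\Gamma'$. Their entries have equal variances and zero odd moments. Their moments of order $2k$ both lie in $[0,\varepsilon\mu^{2k}(2k-1)!!]$, and $\{(2k-1)!!\}^2\le(2k)!$. The density of $N(0,1+v)$ relative to $N(0,1)$ is at least $2^{-1/2}$. By (F2), the $\chi^2$ divergence of one entry of $\mu\xi+\Gamma$ from $N(0,1+v)$ is at most
\[
\sqrt2\,\varepsilon^2\sum_{k\ge2}\mu^{4k}\le3\varepsilon^2\mu^8 .
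\]
The Kullback--Leibler divergence over all $pm$ entries is thus at most $300p_\alpha\mu^8/m\le300c_1^8$. By Pinsker's inequality, this replacement costs at most $13c_1^4$, and adding $A_1$ does not increase the cost.

Third, Lemma \ref{lem:imitate} replaces $A_1+\sqrt v\,\Gamma'$ by $z^0$ at cost at most $2/r_0$. The three costs sum to at most $\delta$. Lemma \ref{lem:reduce} now proves \eqref{s4}.

\medskip\noindent\underline{Step 5: the choice of $m$}. In \eqref{s2}, take $m=\lfloor\min\{r,N^{1/(2d+1)}\}\rfloor$. This gives the lower bound $c\min\{\rho_0,\sqrt{r/N}\}$. If this $m$ exceeds $T$, then $T^{-d}\ge\rho_0$, and Step 1 gives the same bound.

In \eqref{s3}, take $m=\lfloor\rho^{-1/d}\rfloor\ge1$ with $\rho=\min\{\rho_0,\rho_1(R),\rho_2(1)\}$. By \eqref{cross}, the bound is at least $c\rho$. If $m>T$, then $T^{-d}\ge\rho$, and Step 1 applies instead. Treat \eqref{s4} in the same way, with $\rho=\min\{\rho_0,\rho_2(r),\rho_3\}$. Together with Step 1 and the inequality $\min\{\rho_0,x+y\}\le\min\{\rho_0,x\}+\min\{\rho_0,y\}$, these bounds prove \eqref{low1} and \eqref{low2}.
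\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
The band $\widehat\cC$ is honest by Theorem \ref{thm:cover}. Part (a) follows from Theorem \ref{thm:upper}(i)--(ii) and \eqref{low1}. Parts (c) and (d) follow from Theorem \ref{thm:upper}(i), (iii) and \eqref{low2}.

For (b), the upper bound is Theorem \ref{thm:upper}(ii). For the lower bound, let $x=\rho_1(r)^{-1/d}$. If $r\le\sqrt x$, then \eqref{cross} shows that $\rho_1(r)\le\rho_2(1)$. Otherwise $x<r^2\le\sqrt{p_\alpha}$, so $\rho_1(r)^2=xr/(N\sqrt{p_\alpha})\le r/N$. In both cases, the right side of \eqref{low1} with $R=r$ is at least $c\,\psi_r(\rho_1(r))$.
\end{proof}

\end{document}
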